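\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\calH}{{\cal H}}
\newcommand{\calS}{{\cal S}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sF}{\mathsf F}

\begin{document}
\title{HMC: how much can be gained by not using leapfrog and why Gaussian targets are exceptional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integrators recommended as replacements for leapfrog in Hamiltonian Monte Carlo are typically sequences of kicks and drifts with nonnegative coefficients, tuned on Gaussian targets. We determine the best that an integrator with nonnegative coefficients can do in high dimension, when the number of stages is arbitrary and every coefficient may depend on the target and on the dimension. The target is a product of \(d\) differently scaled copies of a smooth multivariate distribution, and the integration interval is fixed. If the distribution is Gaussian, the least number of gradient evaluations per proposal that achieves a given acceptance rate is asymptotic to \(\log d/(4\log\log d)\). For every other distribution it is asymptotic to a positive constant times \(d^{1/4}\), so that only a bounded factor can be gained over leapfrog. We identify the constant as the value of a convex problem and construct integrators that approach it.
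\end{abstract}
{\small{\bf Keywords:} Hamiltonian Monte Carlo, splitting integrators, expected acceptance rate, optimal scaling, lower bounds.}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \citep{duane,neal} generates its proposals by simulating Hamiltonian dynamics, and it rejects some of them because the simulation does not conserve energy. An integrator is therefore judged by the number of accepted proposals it delivers per gradient evaluation. \citet{css} showed by extensive experiments that leapfrog is far from best in this respect: a three-stage method of \citet{bcss} does about three times better. That method, like its close competitor due to \citet{predescu}, was derived for Gaussian targets, and yet both keep their advantage on non-Gaussian problems. On this evidence \citet{css} suggest that in high dimension the properties of HMC for Gaussians extend to large classes of targets. Later work has refined the Gaussian design principle \citep{processed,nagar}.

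All the integrators compared by \citet{css} are \emph{forward}: their kicks and drifts have nonnegative coefficients. This raises two questions. How large can the gain over leapfrog become if one uses more and more stages and chooses the coefficients in the best possible way? And does the Gaussian model predict the answer?

The existing theory does not settle them. The \(d^{1/4}\) cost law of \citet{optimal}, and the general scaling theory of \citet{dobson}, concern one fixed integrator whose step-length tends to zero. Theorem 2 of \citet{css} lets the integrator change with \(d\), but is confined to Gaussians. Forward methods cannot have order higher than two \citep{sheng,suzuki}, but that barrier concerns the error in the solution, for a fixed method applied to all problems. In HMC only the error in the energy matters, and only for the target at hand. As we shall see, a forward integrator may have an extremely small energy error in spite of the barrier.

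We answer both questions for products of \(d\) differently scaled copies of a density \(\exp(-V)\) on \(\R^m\). The potential \(V\) need not be convex or close to a quadratic. Let \(N_\alpha(d)\) be the least number of stages (essentially, gradient evaluations per proposal) with which some forward integrator reaches the expected acceptance rate \(\alpha\in(0,1)\). Our main result is that, as \(d\uparrow\infty\),
\begin{equation}\label{eq:main}
N_\alpha(d)\sim
\begin{cases}
\dfrac{\log d}{4\log\log d}, & \text{if \(V\) is quadratic},\\[3mm]
\left(\dfrac{\sigma_\star}{2\Phi^{-1}(1-\alpha/2)}\right)^{1/2}d^{1/4}, & \text{otherwise}.
\end{cases}
\end{equation}
Here \(\Phi\) is the standard normal distribution function and \(\sigma_\star\) is given by \eqref{eq:sigma} below. The heart of the matter is that \(\sigma_\star>0\) for \emph{every} nonquadratic \(V\). There is thus no intermediate behaviour, and the Gaussian is the only distribution for which forward integrators can escape the \(d^{1/4}\) law.

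Section~\ref{sec:HMC} describes the algorithm and the targets. Section~\ref{sec:integrators} introduces the integrators and rewrites each of them as a differential equation driven by one scalar function.

Section~\ref{sec:rate} proves the dichotomy. Theorem~\ref{th:gauss} is the Gaussian case, whose upper bound comes from a classical formula in the design of electrical filters. Theorem~\ref{th:rigidity} characterizes Gaussian targets by a spectral property of the Hamiltonian flow. Theorem~\ref{th:barrier} deduces that, for all other targets, every forward integrator with \(N\) stages has an acceptance rate of at most \(C\exp(-\kappa d/N^4)\).

Section~\ref{sec:best} finds the exact limit of the best acceptance rate (Theorem~\ref{th:sharp}). It is approached by leapfrog with a smoothly varying step-length and slightly modified kicks. We also compare the optimum with the methods used in practice.

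Some limitations should be noted. As in \citet{optimal}, the chain is at stationarity and the length of the integration interval does not change with \(d\). The mass matrix is the identity. The scales may be arbitrarily close to one another, but they may not all coincide. Finally, the sign restriction is essential: with negative coefficients there are methods of any order \(k\), whose cost for smooth products is \(d^{1/(2k)}\) \citep{creutz,acta}. See \citet{murota} for recent work on very accurate splitting formulas.

\section{Hamiltonian Monte Carlo}
\label{sec:HMC}

For a target density \(\pi(\theta)\), set \(H(\theta,p)=|p|^2/2-\log\pi(\theta)\). A step of HMC draws a standard normal \(p\) and computes \((\theta^\star,p^\star)\) by a volume-preserving, time-reversible integration of Hamilton's equations over \(0\le t\le T\). The proposal is accepted with probability
\[
a=\min\big(1,\exp(-\Delta H)\big),\qquad \Delta H=H(\theta^\star,p^\star)-H(\theta,p).
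\]
The symbols \(\prob\) and \(\E\) refer to stationarity, where \((\theta,p)\) has density proportional to \(\exp(-H)\).

We consider the targets
\begin{equation}\label{eq:target}
\pi_d(\theta)\propto\exp\Big(-\sum_{j=1}^d V(\omega_j\theta_j)\Big),\qquad \theta_j\in\R^m,\qquad \omega_j=\omega(j/d),
\end{equation}
under the following standing hypotheses.
\begin{itemize}
\item \(V\) is of class \(C^3\), its second and third derivatives are bounded, and \(\exp(-V)\) is integrable with finite moments of all orders. The Hessian \(V''(q_\star)\) at some minimizer \(q_\star\) is not the zero matrix.
\item The function \(\omega:[0,1]\to[0,\infty)\) is Lipschitz, positive on \((0,1]\) and not constant.
\end{itemize}
Minimizers exist because \(V(q)\to\infty\) as \(|q|\to\infty\). Indeed \(V\le V(q)+C\) on half of the unit ball centred at \(q\), and the integral of \(\exp(-V)\) over that ball tends to zero. The choice \(V(q)=q^2/2\), \(\omega(s)=s\) is, after rescaling, the Gaussian test target of \citet{css}. The spread of scales corresponds to the practice of designing integrators for an interval of frequencies \citep{bcss}.

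The objects \(m,V,\omega,T\) are fixed. The letters \(C\) and \(\kappa\) denote positive constants that may depend on them, but not on \(d\) or on the integrator. We write \([\omega_-,\omega_+]\) for the range of \(\omega\). Since \(\omega\) is Lipschitz,
\begin{equation}\label{eq:dominate}
\int_{\omega_-}^{\omega_+}f(\omega)\,d\omega\le C\int_0^1f(\omega(s))\,ds\qquad\text{for } f\ge0.
\end{equation}

In the variables \(z_j=(q_j,p_j)\), \(q_j=\omega_j\theta_j\), the blocks are independent. Their common law \(\Pi\) has density proportional to \(\exp(-H_1)\), where \(H_1(q,p)=|p|^2/2+V(q)\). If \(\varphi_t\) is the flow of \(H_1\), block \(j\) evolves by \(\varphi_{\omega_jt}\). We denote by \(D=p\cdot\nabla_q-\nabla V\cdot\nabla_p\) the derivative along \(\varphi_t\), and we shall need the functions
\[
\sF=|\nabla V(q)|^2,\qquad \sA=D^2V=V''(q)[p,p]-\sF,\qquad \sB=V'''(q)[p,p,p].
\]
They satisfy
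\begin{equation}\label{eq:identity}
D\sF=2V''(q)[p,\nabla V(q)],\qquad D\sA=\sB-2D\sF.
\end{equation}
Throughout, \(\langle z\rangle=1+|z|\).

\section{A family of integrators}
\label{sec:integrators}

A kick of size \(b\) is the update \(p\leftarrow p+b\nabla\log\pi(\theta)\), and a drift of size \(c\) is \(\theta\leftarrow\theta+cp\). A \emph{forward integrator with \(N\) stages} is a palindromic sequence
\[
\text{kick } b_0,\quad\text{drift } c_1,\quad\text{kick } b_1,\quad\dots,\quad\text{drift } c_N,\quad\text{kick } b_N,
\]
with
\[
b_i\ge0,\qquad c_i>0,\qquad \sum_i b_i=\sum_i c_i=T.
\]
It preserves volume, is time-reversible and takes at most \(N+1\) gradient evaluations. The sequence describes a whole integration leg and need not be periodic. The family contains leapfrog, with constant or (symmetrically) varying step-length, and any number of time-steps of each of the six methods tested by \citet{css}. We denote by \(a_\star(d,N)\) the supremum of \(\E(a)\) for the target \eqref{eq:target} over all forward integrators with at most \(N\) stages.

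On a block with scale \(\omega\), kicks and drifts read \(p\leftarrow p-\omega b\nabla V(q)\) and \(q\leftarrow q+\omega cp\). If \(\Delta(\omega,z)\) is the increment of \(H_1\) over the leg that starts from \(z\), then
\[
\Delta H=\sum_{j=1}^d\Delta_j,\qquad \Delta_j=\Delta(\omega_j,z_j).
\]

We encode the coefficients in one function, which measures how far the kicks are ahead of the drifts. With \(t_i=c_1+\dots+c_i\), set
\[
u(t)=b_0+\dots+b_{i-1}-t,\qquad t_{i-1}<t<t_i,
\]
and
\[
U(t)=\int_0^tu,\qquad \delta^2=\int_0^Tu^2.
\]
Then \(|u|\le T\) and \(u(t)+t\) is nondecreasing. By palindromy \(u(T-t)=-u(t)\), so that \(U(T)=0\). Since \(u\) has slope \(-1\) between kicks,
\begin{equation}\label{eq:positive}
\int_{t_{i-1}}^{t_i}u^2\ge\frac{c_i^3}{12},\qquad \delta^2\ge\frac{T^3}{12N^2}.
\end{equation}
This positivity is the mechanism behind the classical order barrier \citep{blanescasas,chin}. The change of variables in the next lemma is familiar in control theory as the Goh transformation; \citet{beauchard} develop the connection between that subject and splitting methods.

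\begin{lemma}\label{le:ode}
The integrator maps \(z\) to \(Z(T)\), where \(Z(0)=z\) and
\begin{equation}\label{eq:ode}
\dot Z=\omega X_0(Z)+\omega^2u\,X_1(Z)+\omega^3u^2X_2(Z),
\end{equation}
with \(X_0=(p,-\nabla V)\), \(X_1=(-\nabla V,V''p)\) and \(X_2=(0,-V''\nabla V)\). Consequently
\begin{equation}\label{eq:exact}
\Delta(\omega,z)=\int_0^T\Big(\omega^2u\,\sA(Z)-\frac12\omega^3u^2\,(D\sF)(Z)\Big)\,dt.
\end{equation}
\end{lemma}
\emph{Proof.} Let the \(i\)-th drift take place during \((t_{i-1},t_i)\) and let the kicks be instantaneous. Put \(P=p+\omega u\nabla V(q)\) and \(Z=(q,P)\). At a kick the jumps of the two terms in \(P\) cancel. As \(u(0+)=b_0\) and \(u(T-)=-b_N\), the values \(P(0+)\) and \(P(T-)\) are the initial and final momenta. Between kicks,
\[
\dot q=\omega(P-\omega u\nabla V),\qquad \dot P=-\omega\nabla V+\omega uV''\dot q,
\]
which is \eqref{eq:ode}. Differentiation of \(H_1(Z(t))\) gives \eqref{eq:exact}. \(\square\)

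\section{Expected acceptance rate vs.\ number of stages}
\label{sec:rate}

\subsection{Bounds for the expected acceptance rate}

We first collect some standard consequences of volume preservation and reversibility \citep[compare][]{optimal,css}.

\begin{lemma}\label{le:acceptance}
The measure \(\Q=\exp(-\Delta H)\,\prob\) is a probability under which the \(z_j\) are independent. For every event \(\cal E\),
\begin{equation}\label{eq:test}
\E(a)\le\prob({\cal E})+\Q({\cal E}^c).
\end{equation}
Furthermore,
\begin{equation}\label{eq:hellinger}
1-\sqrt{\E(\Delta H)/2}\le\E(a)\le\prod_j\E\big(e^{-\Delta_j/2}\big)
\le\exp\Big(-\frac1{14}\sum_j\E\min(\Delta_j^2,1)\Big)
\end{equation}
and
\begin{equation}\label{eq:meanvar}
\big|\E(\Delta_j)-\tfrac12\E(\Delta_j^2)\big|\le\E|\Delta_j|^3.
\end{equation}
\end{lemma}
\emph{Proof.} Volume preservation gives \(\E(e^{-\Delta_j})=1\), whence the first assertion. For \eqref{eq:test}, bound \(a\) by \(1\) on \(\cal E\) and by \(e^{-\Delta H}\) elsewhere. The total variation distance between \(\prob\) and \(\Q\) is \(1-\E(a)\), so the first bound in \eqref{eq:hellinger} is Pinsker's inequality. The second follows from \(a\le e^{-\Delta H/2}\). The third follows from
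\[
\E(e^{-\Delta_j/2})=1-\tfrac12\E\big((1-e^{-\Delta_j/2})^2\big),\qquad (1-e^{-x/2})^2\ge\tfrac17\min(x^2,1).
\]

The integration followed by a momentum flip is a volume-preserving involution that changes the sign of \(\Delta_j\). Using it to change variables in the region \(\Delta_j<0\), we obtain
\[
\E\big(\Delta_j-\tfrac12\Delta_j^2\big)=\E\Big(\Delta_j(1+e^{-\Delta_j})\big(\tanh(\Delta_j/2)-\Delta_j/2\big);\ \Delta_j>0\Big).
\]
Since \(0\le y-\tanh y\le y^2\) for \(y\ge0\), this implies \eqref{eq:meanvar}. \(\square\)

\subsection{Gaussian targets}

If \(V\) is quadratic, the dynamics decouple into harmonic oscillators with frequencies \(\zeta=\lambda\omega_j\), where \(\lambda^2\) runs through the eigenvalues of \(V''\). In standardized variables the integrator acts on each oscillator by a matrix \(M(\zeta)\), the product of the \(n=2N+1\) factors
\begin{equation}\label{eq:shears}
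\begin{pmatrix}1&0\\-\zeta b_i&1\end{pmatrix},\qquad
\begin{pmatrix}1&\zeta c_i\\0&1\end{pmatrix}.
\end{equation}
It has \(\det M=1\) and \(M_{11}=M_{22}\). The polynomials
\[
E=\tfrac12(M_{12}+M_{21}),\qquad W_\pm=M_{11}\pm\tfrac i2(M_{12}-M_{21})
\]
have degree at most \(n\) and satisfy \(W_+W_-=1+E^2\). The matrix \(M^{\top}M\) has determinant \(1\) and trace \(2+4E^2\). Hence, for one oscillator,
\begin{equation}\label{eq:oscillator}
\E(\Delta)=2E(\zeta)^2,\qquad \E(e^{-\Delta/2})=\big(1+E(\zeta)^2\big)^{-1/2}.
\end{equation}
The first formula is Proposition 1 of \citet{processed}.

After conjugation by \({\rm diag}(i,1)\), the factors \eqref{eq:shears} are the chain matrices of the shunt capacitors and series inductors of an electrical ladder, and \(|W_+|^2\) is its power loss ratio between unit resistances. We use the classical formula for the Butterworth ladder \citep[see][]{weinberg}: \emph{if the \(k\)-th coefficient is \(2\sin((2k-1)\pi/(2n))\), \(k=1,\dots,n\), then \(|W_+(\zeta)|^2=1+\zeta^{2n}\) for real \(\zeta\).}

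\begin{theorem}\label{th:gauss}
If \(V\) is quadratic and \(0<\alpha<1\), then \(N_\alpha(d)\sim\log d/(4\log\log d)\).
\end{theorem}
\emph{Proof.} Multiply the Butterworth coefficients by \(T\sin(\pi/(2n))\), so that they add up to \(2T\). They are positive and palindromic, and
\[
|E(\zeta)|\le\big(\pi T|\zeta|/(2n)\big)^n.
\]
In particular \(\sum c_i-\sum b_i=2E'(0)=0\), and we have a forward integrator. By \eqref{eq:oscillator}, \(\E(\Delta H)\le2md\,(C/n)^{2n}\). If \(n\ge(1/2+\eta)\log d/\log\log d\) with \(\eta>0\), this tends to zero and \(\E(a)\to1\) by \eqref{eq:hellinger}.

Conversely, take an integrator with \(\E(a)\ge\alpha\). We may assume \(n\le\log d\), and we let constants depend on \(\alpha\). Fix one eigenvalue \(\lambda^2\). By \eqref{eq:hellinger} and \eqref{eq:oscillator},
\[
\sum_jE(\lambda\omega_j)^2\le\alpha^{-2}.
\]
Let \(E_{\max}\) be the maximum of \(|E|\) on \([\lambda\omega_-,\lambda\omega_+]\). By Markov's inequality for polynomials, \(|E|\ge E_{\max}/2\) on a subinterval of length \(\kappa/n^2\). For large \(d\), at least \(\kappa d/n^2\) indices \(j\) have \(\lambda\omega_j\) in that subinterval, because \(\omega\) is Lipschitz. Thus \(E_{\max}\le Cn/\sqrt d\), and Bernstein's growth bound for polynomials gives
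\[
|E(\zeta)|\le Cn\,d^{-1/2}\big(C(1+|\zeta|)\big)^n,\qquad\zeta\in\mathbb C.
\]
Now \(W_+(0)=1\) and \(W_+'(0)=iT\), so the reciprocals of the zeros of \(W_+\) add up to \(-iT\). One zero \(\zeta_0\) therefore has \(|\zeta_0|\le n/T\), and there \(E(\zeta_0)^2=-1\). It follows that \(\sqrt d\le(Cn)^{n+1}\), that is, \(n\ge(1/2-o(1))\log d/\log\log d\). \(\square\)

\subsection{A formula for the energy error}

We return to a general \(V\). Let \(\calH\) be the real space \(L^2([0,1]\times\R^{2m},ds\otimes\Pi)\), with norm \(\|\cdot\|\) and inner product \((\cdot,\cdot)\). Functions of \((\omega,z)\), such as \(\Delta\), are regarded as elements of \(\calH\) by putting \(\omega=\omega(s)\). We set
\[
\|f\|_*=\|\min(|f|,1)\|,\qquad \widetilde f(s,z)=f(\lceil ds\rceil/d,z),
\]
so that, for instance, \(\sum_j\E(\Delta_j^2)=d\|\widetilde\Delta\|^2\). Define
\[
A_t=\omega^2\,\sA\circ\varphi_{\omega t},\qquad B_t=\omega^3\,\sB\circ\varphi_{\omega t}.
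\]
The curve \(B_t\) is continuous in \(\calH\), and \(A_t\) is continuously differentiable with derivative \(A_t'=\omega^3(D\sA)\circ\varphi_{\omega t}\). Let
\[
\calS=\text{closed linear span of }\{A_t:0\le t\le T\},
\]
and let \(\Gamma\) be the orthogonal projection onto \(\calS^\perp\). Note that \(A_t'\in\calS\) and that the integrals \(\int_0^Tg(t)A_t\,dt\) with smooth \(g\) are dense in \(\calS\).

\begin{lemma}\label{le:expansion}
For every forward integrator,
\begin{equation}\label{eq:expansion}
\Delta=\int_0^TuA_t\,dt+\frac14\int_0^Tu^2(A_t'-B_t)\,dt+R,
\end{equation}
where \(|R|\le C\delta(\|U\|_\infty+\delta^2)\langle z\rangle^4\). For each \(\omega\), the two integrals have mean zero under \(\Pi\). In addition,
\begin{equation}\label{eq:norms}
\|\Delta\|\le\|\Delta\|_*+C\delta^3,\qquad\|\widetilde\Delta-\Delta\|\le C/d.
\end{equation}
\end{lemma}
\emph{Proof.} The fields in \eqref{eq:ode} grow at most linearly and \(|u|\le T\), so \(|Z|+|\dot Z|\le C\langle z\rangle\). The Jacobian of \(X_1\) also grows at most linearly. An integration by parts then shows that
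\[
\Big|\int_0^tuX_1(Z)\Big|\le C\|U\|_\infty\langle z\rangle^2.
\]
Since \(X_0\) is globally Lipschitz, Gronwall's lemma gives
\[
|Z(t)-\varphi_{\omega t}(z)|\le C(\|U\|_\infty+\delta^2)\langle z\rangle^2.
\]
The gradients of \(\sA\) and \(D\sF\) grow at most quadratically, and \(\int(|u|+u^2)\le C\delta\). Replacing \(Z(t)\) by \(\varphi_{\omega t}(z)\) in \eqref{eq:exact} and using \eqref{eq:identity}, we get \eqref{eq:expansion}. The means vanish because \(\sA\) and \(D\sF\) are derivatives along a flow that preserves \(\Pi\).

By \eqref{eq:exact}, \(|\Delta|\le C\delta\langle z\rangle^2\). Together with \(\Delta^2\le\min(\Delta^2,1)+\Delta^6\), this gives the first bound in \eqref{eq:norms}. For the second, a kick or drift of size \(c\) has Lipschitz constant at most \(1+Cc\), and its derivative with respect to \(\omega\) is at most \(Cc\langle z\rangle\). The sizes add up to \(2T\), and so \(|\partial\Delta/\partial\omega|\le C\langle z\rangle^2\). \(\square\)

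The lemma explains what a designer can do. The terms with \(A_t\) and \(A_t'\) lie in \(\calS\), and they can be adjusted by small changes in the kicks. What is left is
\begin{equation}\label{eq:projected}
\Gamma\Delta=-\frac14\,\Gamma\int_0^Tu^2B_t\,dt+\Gamma R,
\end{equation}
and here the weight \(u^2\) is nonnegative and cannot be made small. We have to decide whether an average of the \(B_t\) can lie in the infinite-dimensional space \(\calS\).

\subsection{A characterization of Gaussian targets}

By Stone's theorem there is a self-adjoint operator \(L\) on the complex space \(L^2(\Pi)\) with \(f\circ\varphi_t=e^{itL}f\). We say that \(f\) has \emph{no frequencies} in a set \(I\subset\R\) if \(1_I(L)f=0\). Fourier transforms of functions and measures are written \(\widehat g(\xi)=\int e^{it\xi}g(t)\,dt\). Thus
\begin{equation}\label{eq:multiplier}
\int_0^TgA_t\,dt=\omega^2\,\widehat g(\omega L)\sA,\qquad\int_0^TB_t\,w(dt)=\omega^3\,\widehat w(\omega L)\sB.
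\end{equation}
Let \(\nu\) be the spectral measure of \(\sA\). It is not zero, because \(\sA(q,0)=-\sF(q)\). It has no mass at the origin, because \(\sA\) is in the range of \(L\).

Little is known about the spectrum of \(L\) in general, since the flow may be integrable, chaotic or a mixture of the two. We get around this by using very fast particles, which travel along nearly straight lines.

\begin{lemma}\label{le:fast}
Let \(f(q,p)\) be a polynomial of degree \(k\) in \(p\), whose coefficients are continuous functions of \(q\) of polynomial growth, and let \(f_0\) be its part of degree \(k\). Let \(I\) be an open interval. Assume that \(f\) has no frequencies in \(v_nI\) for some sequence \(v_n\uparrow\infty\). Then, for all \(q,e\in\R^m\) and all \(\chi\) with \(\widehat\chi\in C_c^\infty(I)\),
\[
\int_\R\chi(t)\,f_0(q+te,e)\,dt=0.
\]
If the assumption holds for a family of intervals that covers \((0,\infty)\), and \(f_0\) is a constant multiple of a real function, then \(t\mapsto f_0(q+te,e)\) is a polynomial.
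\end{lemma}
\emph{Proof.} For \(v=v_n\) we have \(\widehat\chi(L/v)f=0\), that is,
\begin{equation}\label{eq:filter}
\int_\R\chi(t)\,f(\varphi_{t/v}(z))\,dt=0
\end{equation}
for almost every \(z\). The sublevel sets of \(H_1\) are compact and invariant, so the integral is continuous in \(z\) and \eqref{eq:filter} holds everywhere.

Take \(z=(q,ve)\) and write \(\varphi_{t/v}(z)=(q_v(t),vp_v(t))\). Then \(\dot q_v=p_v\) and \(\dot p_v=-v^{-2}\nabla V(q_v)\), so \((q_v(t),p_v(t))\to(q+te,e)\). By conservation of energy,
\[
|p_v(t)|^2\le|e|^2+2v^{-2}\big(V(q)-V(q_\star)\big),\qquad t\in\R.
\]
Hence \(p_v\) is bounded and \(q_v\) grows at most linearly in \(t\), uniformly for \(v\ge1\). We may now divide \eqref{eq:filter} by \(v^k\) and use dominated convergence.

Under the last hypothesis, the distributional Fourier transform of \(t\mapsto f_0(q+te,e)\) vanishes on an open half-line, and by conjugation on the opposite one. It is thus supported at the origin, and the function is a polynomial. \(\square\)

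\begin{theorem}\label{th:rigidity}
Let \(w\) be a probability measure on \([0,T]\). Then \(\int B_t\,w(dt)\) belongs to \(\calS\) if and only if \(V\) is quadratic.
\end{theorem}
\emph{Proof.} If \(V\) is quadratic, \(B_t=0\). For the converse, choose smooth \(g_n\) with \(\int g_nA_t\,dt\to\int B_t\,w(dt)\). By \eqref{eq:dominate} and \eqref{eq:multiplier},
\begin{equation}\label{eq:approx}
\int_{\omega_-}^{\omega_+}\omega^4\,\big\|\widehat g_n(\omega L)\sA-\omega\,\widehat w(\omega L)\sB\big\|_{L^2(\Pi)}^2\,d\omega\to0.
\end{equation}

\emph{Step 1: \(\sB\) is obtained from \(\sA\) by a multiplier.} Write \(\sB=\beta(L)\sA+\sB^\perp\), where \(\beta\in L^2(\nu)\) and \(\sB^\perp\) is orthogonal to the cyclic subspace generated by \(\sA\). That subspace and its complement are invariant under bounded functions of \(L\). Therefore \eqref{eq:approx} forces
\[
\int_{\omega_-}^{\omega_+}\omega^6\|\widehat w(\omega L)\sB^\perp\|^2_{L^2(\Pi)}\,d\omega=0.
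\]
The function \(\widehat w\) is entire and \(\widehat w(0)=1\), so \(\int_{\omega_-}^{\omega_+}\omega^6|\widehat w(\omega\xi)|^2d\omega>0\) for every real \(\xi\). By the spectral theorem, \(\sB^\perp=0\).

\emph{Step 2: the multiplier is locally linear.} Along a subsequence, \eqref{eq:approx} gives
\[
\widehat g_n(\omega\xi)\to\omega\,\widehat w(\omega\xi)\beta(\xi)
\]
for almost every \((\omega,\xi)\) with respect to \(d\omega\otimes\nu\). By Fubini's theorem there is a set \(\Xi\subset(0,\infty)\) with \(\nu((0,\infty)\setminus\Xi)=0\) such that, for each \(\xi\in\Xi\),
\[
\frac{\widehat g_n(\zeta)}{\zeta\,\widehat w(\zeta)}\to\frac{\beta(\xi)}{\xi}\qquad\text{for almost every }\zeta\in(\omega_-\xi,\omega_+\xi).
\]
The left-hand side does not involve \(\xi\). Fix \(\rho>1\) with \(\rho^2\omega_-<\omega_+\). If \(\xi,\xi'\in\Xi\) and \(\xi\le\xi'\le\rho^2\xi\), the two intervals overlap and
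\begin{equation}\label{eq:local}
\beta(\xi)/\xi=\beta(\xi')/\xi'.
\end{equation}

\emph{Step 3: gaps at high frequencies.} Suppose that \(\nu((\xi_n,\rho\xi_n))=0\) for a sequence \(\xi_n\uparrow\infty\). For every \(y>0\), Lemma~\ref{le:fast} applies to \(f=\sA\) with \(I=(y,\rho y)\) and \(v_n=\xi_n/y\). Hence \(V''(q+te)[e,e]\) is a polynomial in \(t\). Being bounded, it is constant. Thus \(V'''(q)[e,e,e]=0\) for all \(q,e\), and \(V\) is quadratic.

\emph{Step 4: no gaps at high frequencies.} In the remaining case there is \(\xi_0>0\) such that every interval \((\xi,\rho\xi)\) with \(\xi\ge\xi_0\) meets \(\Xi\). Repeated use of \eqref{eq:local} shows that \(\beta(\xi)=i\gamma\xi\) on \(\Xi\cap(\xi_0,\infty)\), for a single \(\gamma\in\mathbb C\). Since \(D\sA=iL\sA\), the function
\[
f=\sB-\gamma D\sA=(1-\gamma)\sB+2\gamma D\sF
\]
has no frequencies in \((\xi_0,\infty)\). Lemma~\ref{le:fast} applies to it with every interval \(I=(y,\infty)\), \(y>0\).

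If \(\gamma\ne1\), then \(f_0=(1-\gamma)\sB\), and \(V'''(q+te)[e,e,e]\) is a polynomial in \(t\). It has a bounded primitive, so it vanishes and \(V\) is quadratic.

If \(\gamma=1\), then \(f_0=2p\cdot\nabla\sF\), and \(\sF(q_\star+te)\) is a polynomial in \(t\). Its degree is at most two because \(\nabla V\) grows at most linearly, and Taylor expansion at \(t=0\) shows that it equals \(t^2|V''(q_\star)e|^2\). In other words,
\[
|\nabla V|=|\nabla V_0|,\qquad V_0(q)=V(q_\star)+\tfrac12V''(q_\star)[q-q_\star,q-q_\star].
\]
The matrix \(V''(q_\star)\) is positive definite, for otherwise \(V\) would be constant on a line. So both \(V\) and \(V_0\) tend to infinity and have \(q_\star\) as their only critical point, and their steepest descent curves converge to \(q_\star\). Along \(\dot q=-\nabla V_0\) we have
\[
-\frac{dV}{dt}=\nabla V\cdot\nabla V_0\le|\nabla V_0|^2=-\frac{dV_0}{dt},
\]
and integration over \([0,\infty)\) yields \(V\le V_0\). Exchanging the roles of the two functions, we conclude that \(V=V_0\). \(\square\)

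\subsection{Other targets}

We have not assumed that the integrators approximate the Hamiltonian flow. The next lemma shows that a small energy error forces them to do so, and that \(R\) is then negligible.

\begin{lemma}\label{le:compact}
Consider a sequence of forward integrators with \(\|\Delta\|_*\to0\). Then \(\delta\to0\). If moreover \(\|\Delta\|_*=\mathcal O(\delta^2)\), then \(\|R\|=o(\delta^2)\).
\end{lemma}
\emph{Proof.} By Helly's theorem, every subsequence has a further subsequence along which \(u\) converges boundedly and almost everywhere to some \(u_\infty\). We must show that \(u_\infty=0\).

By Gronwall's lemma, the solutions of \eqref{eq:ode} converge to those driven by \(u_\infty\). The limit map \(z\mapsto Z(T)\) conserves \(H_1\) almost everywhere, and by continuity for all \(z\) and all \(\omega\in[\omega_-,\omega_+]\). It fixes \((q_\star,0)\), so its derivative there conserves the quadratic part of \(H_1\). Choose an eigenvector of \(V''(q_\star)\) with eigenvalue \(\lambda^2>0\) and put \(\zeta=\lambda\omega\). On the corresponding invariant plane, in standardized variables, the derivative is \(M(\zeta)=Y(T)\), where \(Y(0)\) is the identity and
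\[
\dot Y=\Big[\zeta J-\zeta^2u_\infty K-\zeta^3u_\infty^2\begin{pmatrix}0&0\\1&0\end{pmatrix}\Big]Y,\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad K=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The matrix \(M(\zeta)\) is entire in \(\zeta\) and has determinant one. It is a pointwise limit of products of the factors \eqref{eq:shears}, so its norm is at most \(e^{2T|\zeta|}\). It is a rotation for \(\zeta\) in an interval, and therefore
\[
M_{21}=-M_{12},\qquad M_{11}^2+M_{12}^2=1,\qquad\zeta\in\mathbb C.
\]
Thus \(M_{11}+iM_{12}\) is an entire function of exponential type without zeros. As it equals \(1+iT\zeta+\mathcal O(\zeta^2)\), it is \(e^{iT\zeta}\), and \(M_{12}-M_{21}=2\sin(T\zeta)\). On the other hand, \(JK\) and \(KJ\) are symmetric, so Picard iteration shows that the coefficient of \(\zeta^3\) in \(M_{12}-M_{21}\) is
\[
-T^3/3+\int_0^Tu_\infty^2.
\]
Hence \(u_\infty=0\).

Now let \(\|\Delta\|_*=\mathcal O(\delta^2)\). By \eqref{eq:norms}, also \(\|\Delta\|=\mathcal O(\delta^2)\). Since \(\|U\|_\infty\le C\delta\), \eqref{eq:expansion} implies that \(\int(u/\delta)A_t\,dt\to0\) in \(\calH\). The bounded operator \(g\mapsto\int gA_t\,dt\) is injective on \(L^2(0,T)\). Indeed, if \(g\) is in its kernel, \eqref{eq:multiplier} provides \(\xi\ne0\) with \(\widehat g(\omega\xi)=0\) for all \(\omega\in[\omega_-,\omega_+]\), and \(\widehat g\) is entire. It follows that the unit vectors \(u/\delta\) tend weakly to zero. Their primitives then tend to zero uniformly, so \(\|U\|_\infty=o(\delta)\) and \(\|R\|=o(\delta^2)\). \(\square\)

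\begin{theorem}\label{th:barrier}
If \(V\) is not quadratic, there are \(C,\kappa>0\) such that every forward integrator satisfies
\begin{equation}\label{eq:coercive}
\|\Delta\|_*\ge\kappa\delta^2,
\end{equation}
and, for all \(d\) and \(N\),
\begin{equation}\label{eq:barrier}
a_\star(d,N)\le C\exp(-\kappa d/N^4).
\end{equation}
\end{theorem}
\emph{Proof.} If \eqref{eq:coercive} fails, there is a sequence of integrators with \(\|\Delta\|_*/\delta^2\to0\). As \(\delta\) is bounded, Lemma~\ref{le:compact} applies. With \eqref{eq:norms}, it shows that \(\Delta/\delta^2\) and \(R/\delta^2\) tend to zero in \(\calH\). Along a subsequence, the probability measures \(\delta^{-2}u^2dt\) converge weakly to a probability measure \(w\) on \([0,T]\). Passing to the limit in \eqref{eq:projected} gives \(\Gamma\int B_t\,w(dt)=0\), which contradicts Theorem~\ref{th:rigidity}.

From \eqref{eq:hellinger} and \eqref{eq:norms},
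\begin{equation}\label{eq:accbound}
\E(a)\le\exp\big(-d\|\widetilde\Delta\|_*^2/14\big)\le C\exp\big(-d\|\Delta\|_*^2/28\big).
\end{equation}
Now \eqref{eq:barrier} follows from \eqref{eq:coercive} and \eqref{eq:positive}. \(\square\)

The theorem has a consequence for identically distributed blocks whose common scale is only known to lie in an interval, however short. By \eqref{eq:coercive} and \eqref{eq:hellinger}, for each forward integrator there is a scale in that interval at which \(\E(a)\le\exp(-\kappa d/N^4)\).

\section{The best forward integrators}
\label{sec:best}

In this section \(V\) is not quadratic. Let \(\cal K\) be the set of measurable functions \(h:[0,T]\to(0,\infty)\), bounded above and away from zero, with \(\int_0^Tdt/h\le1\). One should think of \(h(t)/N\) as a step-length. Define
\begin{equation}\label{eq:sigma}
\sigma_\star=\frac1{48}\,\inf_{h\in\cal K}\Big\|\Gamma\int_0^Th(t)^2B_t\,dt\Big\|.
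\end{equation}
This is a convex problem in the unknown \(h^2\). By H\"older's inequality \(\int h^2\ge T^3\) on \(\cal K\). The probability measures on \([0,T]\) form a weakly compact set, on which \(w\mapsto\|\Gamma\int B_t\,w(dt)\|\) is continuous. Theorem~\ref{th:rigidity} therefore shows that \(\sigma_\star>0\).

\subsection{A limit formula for the expected acceptance rate}

\begin{lemma}\label{le:clt}
Consider forward integrators with \(N\uparrow\infty\) stages such that \(Nu\) and \(N^2U\) are uniformly bounded. Assume that \(12N^2u^2\to h^2\) and \(N^2U\to y\) weakly in \(L^2(0,T)\). Then \(N^2\Delta\) converges in \(\calH\) to
\begin{equation}\label{eq:G}
G=\int_0^T\Big(\frac{h^2}{48}-y\Big)A_t'\,dt-\frac1{48}\int_0^Th^2B_t\,dt.
\end{equation}
If \(Nd^{-1/4}\to x\in(0,\infty)\), then \(\E(a)\to2\Phi(-\|G\|/(2x^2))\).
\end{lemma}
\emph{Proof.} Since \(U(0)=U(T)=0\), the first integral in \eqref{eq:expansion} equals \(-\int UA_t'\,dt\). The continuity of \(A_t'\) and \(B_t\) gives the convergence, and we also get \(|\Delta|=\mathcal O(N^{-2}\langle z\rangle^4)\).

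Put \(2\mu=\|G\|^2/x^4\). Then \(\sum_j\E(\Delta_j^2)\to2\mu\) by \eqref{eq:norms}, and \(\sum_j\E|\Delta_j|^3\to0\). By \eqref{eq:meanvar}, \(\sum_j\E(\Delta_j)\to\mu\) and \(\sum_j(\E\Delta_j)^2\to0\). Lyapunov's theorem shows that \(\Delta H\) converges in law to \({\cal N}(\mu,2\mu)\). Under that law the mean of \(\min(1,e^{-\Delta H})\) is \(2\Phi(-\sqrt{\mu/2})\) \citep[Lemma 3]{css}. \(\square\)

\subsection{The optimal acceptance rate}

\begin{theorem}\label{th:sharp}
If \(V\) is not quadratic, \(d\uparrow\infty\) and \(Nd^{-1/4}\to x\in(0,\infty)\), then
\[
a_\star(d,N)\to2\Phi\Big(-\frac{\sigma_\star}{2x^2}\Big).
\]
\end{theorem}
\emph{Proof.} \emph{Step 1: construction.} Let \(h>0\) and \(g\) be smooth, with
\begin{equation}\label{eq:symmetry}
h(T-t)=h(t),\qquad g(T-t)=-g(t),\qquad\int_0^Tdt/h=1.
\end{equation}
Define \(t_i\) by \(\int_0^{t_i}dt/h=i/N\). Let \(\bar t_i=(t_{i-1}+t_i)/2\) and \(g_i=g(\bar t_i)\), and set
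\begin{equation}\label{eq:method}
c_i=t_i-t_{i-1},\qquad b_i=\frac{c_i+c_{i+1}}2+\frac{g_{i+1}-g_i}{N^2},
\end{equation}
with \(c_0=c_{N+1}=g_0=g_{N+1}=0\). For large \(N\) this is a forward integrator. On \((t_{i-1},t_i)\),
\[
u(t)=\bar t_i-t+\frac{g_i}{N^2},\qquad
U(t)=\frac{(t-t_{i-1})(t_i-t)}2+\frac1{N^2}\Big(\int_0^tg+o(1)\Big).
\]
Lemma~\ref{le:clt} applies with \(y=h^2/12+\int_0^tg\). After an integration by parts, \eqref{eq:G} becomes
\[
G_{h,g}=\int_0^TgA_t\,dt-\frac1{16}\int_0^Th^2A_t'\,dt-\frac1{48}\int_0^Th^2B_t\,dt.
\]
By density, the infimum of \(\|G_{h,g}\|\) over all smooth \(g\) and all smooth \(h\in\cal K\) is \(\sigma_\star\).

The conditions \eqref{eq:symmetry} do not increase this infimum. Composition with the map given by \(\varphi_{\omega T}\) followed by the momentum flip is an isometry of \(\calH\). It sends \(A_t\), \(A_t'\), \(B_t\) to \(A_{T-t}\), \(-A_{T-t}'\), \(-B_{T-t}\). Hence \(\|G_{h,g}\|\) is unchanged if \((h(t)^2,g(t))\) is replaced by \((h(T-t)^2,-g(T-t))\). By convexity, the average of these two pairs is admissible and does not increase the norm. Finally, multiplying \(h\) by \(\ell=\int dt/h\le1\) and \(g\) by \(\ell^2\) multiplies \(G_{h,g}\) by \(\ell^2\). We conclude that \(\liminf a_\star(d,N)\ge2\Phi(-\sigma_\star/(2x^2))\).

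\emph{Step 2: the energy error of an arbitrary sequence.} Take forward integrators with at most \(N\) stages, along a subsequence for which \(\E(a)\) has a positive limit. By \eqref{eq:accbound}, \(\|\Delta\|_*=\mathcal O(d^{-1/2})\). By \eqref{eq:coercive} and \eqref{eq:positive}, \(\delta^2\) is of exact order \(d^{-1/2}\). Lemma~\ref{le:compact} gives \(\sqrt d\,\|R\|\to0\), and \eqref{eq:norms} shows that \(\sqrt d\,\Delta\) is bounded in \(\calH\). After extracting a subsequence, \(\sqrt d\,\Delta\) converges weakly to some \(G\in\calH\), and the measures \(N^2u^2dt\) converge weakly. By \eqref{eq:projected},
\[
\Gamma G=-\frac1{4x^2}\lim\Gamma\int_0^TN^2u^2B_t\,dt,
\]
where the limit is in norm because \(B_t\) is continuous.

For each integrator, let \(h^2\) be the function that on \((t_{i-1},t_i)\) equals the average of \(12N^2u^2\) over that interval. By \eqref{eq:positive}, \(h\ge Nc_i\) there, so \(h\in\cal K\). Moreover \(\max_ic_i^3\le12\delta^2\to0\), and so \(\int(h^2-12N^2u^2)B_t\,dt\to0\). It follows that
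\begin{equation}\label{eq:Glower}
\|G\|\ge\|\Gamma G\|\ge\sigma_\star/x^2.
\end{equation}

\emph{Step 3: from energy error to rejections.} We do not know that \(\Delta H\) obeys a central limit theorem for such a sequence. Instead we use \eqref{eq:test} with a test statistic, in the manner of Le Cam's theory \citep{vaart}.

The function \(e^{-\widetilde\Delta}-1+\widetilde\Delta\) is nonnegative and has the same integral as \(\widetilde\Delta\). By Lemma~\ref{le:expansion} that integral is at most \(\|R\|+C/d\). Thus
\begin{equation}\label{eq:L1}
\sqrt d\,\big\|e^{-\widetilde\Delta}-1+\widetilde\Delta\big\|_{L^1(ds\otimes\Pi)}\to0.
\end{equation}
Let \(f(s,z)\) be continuous with compact support and \(\eta=(f,G)>0\), and put
\[
S=d^{-1/2}\sum_{j=1}^d\big(f(j/d,z_j)-\E f(j/d,z_j)\big).
\]
Under \(\prob\), the variance of \(S\) tends to some \(v^2\le\|f\|^2\). By \eqref{eq:L1} and \eqref{eq:norms}, under \(\Q\) its mean tends to \(-\eta\) and its variance again tends to \(v^2\). Under both measures the summands are independent and uniformly \(\mathcal O(d^{-1/2})\), so the limit laws are \({\cal N}(0,v^2)\) and \({\cal N}(-\eta,v^2)\). With \({\cal E}=\{S<-\eta/2\}\), \eqref{eq:test} yields
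\[
\lim\E(a)\le2\Phi\Big(-\frac{(f,G)}{2\|f\|}\Big).
\]
Letting \(f\to G\) in \(\calH\) and using \eqref{eq:Glower}, we complete the proof. \(\square\)

Since \(a_\star(d,N)\) is nondecreasing in \(N\), Theorems~\ref{th:gauss} and~\ref{th:sharp} prove \eqref{eq:main}. We also obtain the largest possible number of accepted proposals per stage:
\[
\sup_N\frac{a_\star(d,N)}N\sim d^{-1/4}\max_{x>0}\frac2x\,\Phi\Big(-\frac{\sigma_\star}{2x^2}\Big)\approx0.619\,(\sigma_\star^2d)^{-1/4}.
\]
Here small values of \(Nd^{-1/4}\) are excluded by \eqref{eq:barrier} and large values by \(a_\star\le1\). The maximum occurs at the acceptance rate \(0.651\). The tuning rule of \citet{optimal} therefore survives the optimization over all forward integrators.

\subsection{Comparison with the integrators used in practice}

Take a fixed forward method with \(k\) stages per time-step and use it with a constant step-length \(\epsilon=kT/N\). Then \(u(t)=\epsilon u_1(t/\epsilon)\), where \(u_1\) has period one and mean zero. Lemma~\ref{le:clt} applies with constants \(h^2=rT^2\) and \(y=y_0T^2\), where \(r=12k^2\int_0^1u_1^2\ge1\). By \eqref{eq:identity},
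\begin{equation}\label{eq:fixed}
G=-T^2\omega^2(f\circ\varphi_{\omega T}-f),\qquad f=\frac r{24}\sF+y_0\sA.
\end{equation}
At a given acceptance rate, the cost of the method exceeds \(N_\alpha(d)\) by the asymptotic factor \((\|G\|/\sigma_\star)^{1/2}\). For leapfrog, where \(r=1\) and \(y_0=1/12\), this finite number is the largest gain that any forward integrator can offer.

From \eqref{eq:G}, \(\|G\|\ge r\sigma_\star\), so the factor is at least \(\sqrt r\). For the three-stage family of \citet{css}, with parameters \(b\) and \(c=b/(6b-1)\),
\[
r=72\big[(1/2-b)^3+(b+c-1/2)^3+(1/2-c)^3\big].
\]
This gives \(r\approx1.13\) for the method of \citet{bcss} and \(r\approx1.19\) for that of \citet{predescu}. Neither is asymptotically optimal for any of our non-Gaussian targets.

The term with \(A_t'\) in \eqref{eq:G} can be removed at no cost. Run leapfrog with step-length \(\epsilon=T/N\), but with the kicks
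\[
\epsilon\,\big(\tfrac7{16},\ \tfrac{17}{16},\ 1,\ \dots,\ 1,\ \tfrac{17}{16},\ \tfrac7{16}\big).
\]
This end correction is in the spirit of the symmetric processing of \citet{processed}. It has \(h=T\) and \(y=T^2/12-T^2/16=T^2/48\), so that \(G=-(T^2/48)\int B_t\,dt\). In particular,
\[
\sigma_\star\le\frac{(\omega_+T)^3}{48}\,\big\|V'''[p,p,p]\big\|_{L^2(\Pi)}.
\]
The optimal constant is therefore small when the third derivatives of \(V\) are small. This agrees with the suggestion of \citet{css} that the Gaussian behaviour in their experiments reflects targets that are locally close to Gaussian.

For long integration legs, varying the step-length matters more than the choice of method. In the next result the limit \(d\uparrow\infty\) has been taken first.

\begin{theorem}\label{th:long}
If \(V\) is not quadratic, then for every fixed forward method used with constant step-length the factor \((\|G\|/\sigma_\star)^{1/2}\) tends to infinity as \(T\uparrow\infty\).
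\end{theorem}
\emph{Proof.} In \eqref{eq:fixed}, \(Df=y_0\sB+(r/24-2y_0)D\sF\). The functions \(\sB\) and \(D\sF\) are nonzero and have different degrees in \(p\), so \(Df\ne0\). The spectral measure \(\nu_f\) of \(f\) is therefore not concentrated at the origin. By \eqref{eq:dominate}, with \(\kappa\) independent of \(T\),
\[
\frac{\|G\|^2}{T^4}\ge\kappa\int\!\!\int_{\omega_-}^{\omega_+}\omega^4\big(1-\cos(\omega T\xi)\big)\,d\omega\,\nu_f(d\xi),
\]
and the right-hand side has a positive limit by the Riemann--Lebesgue lemma.

It remains to show that \(\sigma_\star=o(T^2)\). Put \(F_t=\omega^2e^{i\omega tL}1_{\R\setminus\{0\}}(L)\sF\), so that \(B_t=A_t'+2F_t'\) and \(\|F_t\|\) is constant. Take \(h(t)=T\psi(t/T)\) with \(\psi>0\) smooth and \(\int_0^1 1/\psi=1\). An integration by parts gives
\[
\frac{24\sigma_\star}{T^2}\le\big(\psi(0)^2+\psi(1)^2\big)\|F_0\|+\Big\|\int_0^1(\psi^2)'(t)\,F_{Tt}\,dt\Big\|.
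\]
The last term tends to zero, by the spectral theorem and the Riemann--Lebesgue lemma. The values \(\psi(0)\) and \(\psi(1)\) may be chosen as small as we wish. \(\square\)

\section{Conclusions}

For products of differently scaled blocks, we have found the asymptotically least cost of HMC over all kick--drift integrators with nonnegative coefficients. For Gaussians it is \(\log d/(4\log\log d)\). For any other smooth distribution satisfying our hypotheses, however close to Gaussian, it is a positive multiple of \(d^{1/4}\). Tuning forward integrators on the Gaussian model may improve the constant substantially, but on a fixed integration interval a better exponent requires negative substeps. The best constant is approached by the modified leapfrog integrators \eqref{eq:method}.

The positivity of \(\sigma_\star\) was obtained by compactness, and an explicit lower bound would be useful. We also leave open the case of identical blocks with an exactly known scale, and the case where \(T\) grows with \(d\).

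\begin{thebibliography}{99}

\bibitem[Beauchard et~al.(2024)]{beauchard}
K.~Beauchard, A.~Laurent and F.~Marbach. Control theory and splitting methods. arXiv:2407.02127, 2024.

\bibitem[Beskos et~al.(2013)]{optimal}
A.~Beskos, N.~Pillai, G.~Roberts, J.M.~Sanz-Serna and A.~Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 19:1501--1534, 2013.

\bibitem[Blanes and Casas(2005)]{blanescasas}
S.~Blanes and F.~Casas. On the necessity of negative coefficients for operator splitting schemes of order higher than two. \emph{Appl. Numer. Math.}, 54:23--37, 2005.

\bibitem[Blanes et~al.(2014)]{bcss}
S.~Blanes, F.~Casas and J.M.~Sanz-Serna. Numerical integrators for the Hybrid Monte Carlo method. \emph{SIAM J. Sci. Comput.}, 36:A1556--A1580, 2014.

\bibitem[Blanes et~al.(2021)]{processed}
S.~Blanes, M.P.~Calvo, F.~Casas and J.M.~Sanz-Serna. Symmetrically processed splitting integrators for enhanced Hamiltonian Monte Carlo sampling. \emph{SIAM J. Sci. Comput.}, 43:A3357--A3371, 2021.

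\bibitem[Bou-Rabee and Sanz-Serna(2018)]{acta}
N.~Bou-Rabee and J.M.~Sanz-Serna. Geometric integrators and the Hamiltonian Monte Carlo method. \emph{Acta Numerica}, 27:113--206, 2018.

\bibitem[Calvo et~al.(2021)]{css}
M.P.~Calvo, D.~Sanz-Alonso and J.M.~Sanz-Serna. HMC: reducing the number of rejections by not using leapfrog and some results on the acceptance rate. \emph{J. Comput. Phys.}, 437:110333, 2021. arXiv:1912.03253.

\bibitem[Chin(2006)]{chin}
S.A.~Chin. A fundamental theorem on the structure of symplectic integrators. \emph{Phys. Lett. A}, 354:373--376, 2006.

\bibitem[Creutz and Gocksch(1989)]{creutz}
M.~Creutz and A.~Gocksch. Higher-order hybrid Monte Carlo algorithms. \emph{Phys. Rev. Lett.}, 63:9--12, 1989.

\bibitem[Dobson et~al.(2026)]{dobson}
P.~Dobson, J.M.~Sanz-Serna and K.C.~Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586, 2026.

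\bibitem[Duane et~al.(1987)]{duane}
S.~Duane, A.D.~Kennedy, B.J.~Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195:216--222, 1987.

\bibitem[Murota et~al.(2026)]{murota}
K.~Murota, J.W.~Dai and B.~Koczor. Product formulae with exponentially improved overhead. arXiv:2611.37887, 2026.

\bibitem[Nagar et~al.(2023)]{nagar}
L.~Nagar, M.~Fern\'andez-Pend\'as, J.M.~Sanz-Serna and E.~Akhmatskaya. Adaptive multi-stage integration schemes for Hamiltonian Monte Carlo. arXiv:2307.02096, 2023.

\bibitem[Neal(2011)]{neal}
R.M.~Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, pages 113--162. Chapman and Hall/CRC, 2011.

\bibitem[Predescu et~al.(2012)]{predescu}
C.~Predescu et~al. Computationally efficient molecular dynamics integrators with improved sampling accuracy. \emph{Mol. Phys.}, 110:967--983, 2012.

\bibitem[Sheng(1989)]{sheng}
Q.~Sheng. Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.}, 9:199--212, 1989.

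\bibitem[Suzuki(1991)]{suzuki}
M.~Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. \emph{J. Math. Phys.}, 32:400--407, 1991.

\bibitem[van~der Vaart(1998)]{vaart}
A.W.~van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Weinberg and Slepian(1960)]{weinberg}
L.~Weinberg and P.~Slepian. Takahasi's results on Tchebycheff and Butterworth ladder networks. \emph{IRE Trans. Circuit Theory}, 7:88--101, 1960.

\end{thebibliography}
\end{document}
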